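# Blending Below the Lipschitz Threshold: Oscillating Weights and Global Optimality in Quantized Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blended gradient descent trains quantized weights by pulling their full precision copies toward the quantization set. Its sufficient descent guarantee requires the ratio $\lambda=\rho/\eta$ of blending parameter to learning rate to exceed the Lipschitz constant of the gradient. We determine what happens at every smaller ratio, for a quadratic loss with Hessian $H$. On a fixed grid, for almost every linear term and initialization and all small learning rates, the weights freeze except for a set $S$ with $H_{SS}\succ\lambda I$. Every such set occurs. Hence no more weights oscillate than $H$ has eigenvalues above $\lambda$, and the exact threshold for generic convergence is the largest diagonal entry of $H$. A finite-time version holds with trainable scales. We also bound the gap between every late iterate and the global minimum of the discrete problem. For the output layer of a two-layer network with binarized activation and Gaussian data, the ratio $\lambda=1/4$ keeps the iterates at a global minimizer at least half of the time, from any initialization. For a random teacher and large width, BinaryConnect and the sufficient descent regime both incur at least twice the optimal excess loss.

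## 1 Introduction

Quantized networks are commonly trained with two copies of the weights: a full precision vector $x^t$, and its projection $w^t$ onto a quantization set $\mathcal Q\subset\mathbb R^M$. Yin, Zhang, Lyu, Osher, Qi and Xin [1] proposed the blended update

$$x^{t+1}=(1-\rho)x^t+\rho w^t-\eta g^t,\qquad w^t\in\mathrm{proj}_{\mathcal Q}(x^t),\tag{1}$$

where $g^t$ is a gradient or coarse gradient of the loss $f$ at $w^t$. The case $\rho=0$ is BinaryConnect (BC) [2], and $\rho=1$ is projected gradient descent (PGD). Closely related corrections have since appeared as oscillation dampening [3], as CAGE [4] and as periodic interpolation [5]. They are used to stop weights from flipping between neighboring levels, and their success depends strongly on tuning [6].

Proposition 1 of [1] gives sufficient descent when $\lambda:=\rho/\eta$ exceeds the Lipschitz constant $L$ of $\nabla f$. The experiments there use $\lambda$ between $10^{-3}$ and $10^{-1}$, chosen without reference to $L$. Moreover, the condition $\lambda>L$ can be so strong that no weight ever changes, as we show in section 5. Later theory does not describe the range $0<\lambda<L$ for a hard quantizer. The convergence theorem of [4] allows any $\lambda$, but assumes that the quantizer is Lipschitz continuous. For BC, Li et al. [7] bound the loss of the averaged full precision weights, and Eamaz [8] bounds the average loss of a quantized last layer relative to the best real-valued one. Long, Yin and Xin [9] show that the unblended method revisits the optimal first layer of a two-layer model infinitely often, provided the teacher is nearly quantized.

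We therefore ask: *when the blending is too weak to force descent, which weights does it freeze, and how good are the resulting quantized weights?* We answer this for quadratic losses in three steps.

1. We characterize the oscillating weights. On a fixed grid, the sets that oscillate forever for generic data and small $\eta$ are exactly those with $H_{SS}\succ\lambda I$. The Hessian need not be positive semidefinite. With trainable scales, the same restriction holds during training, outside a set of initializations whose measure we bound.

2. We compare the quantized iterates with the global minimum over $\mathcal Q$. The gap has one term for the eigenvalues above $\lambda$ and one for the distance from $\lambda$ to the bottom of the spectrum. The second term vanishes when $\lambda$ is the smallest eigenvalue.

3. We show that blending solves the discrete problem exactly for the output layer of the two-layer model in [1], for almost every teacher. On average over teachers, BC and the regime $\lambda>L$ miss the optimum by an amount proportional to the width.

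Several tools come from elsewhere. Comparing two trajectories through an indefinite quadratic form goes back to Smith [10], and was extended to nonsmooth feedback in [11]. Our energy is the high-gain form of Hopfield's [12], and $H_{SS}\succeq\lambda I$ is the usual second-order condition at its local minima. Shifting a binary quadratic program by its smallest eigenvalue is due to Hammer and Rubin [13]. Relaxed solutions with few fractional coordinates underlie the Shapley–Folkman bounds [14] and the rounding algorithm DiscQuant [15]. Our task is to show that the unmodified iteration (1) reaches such points. Stable manifold arguments do not apply, because on a grid the map (1) is discontinuous and is a contraction wherever it is differentiable. We replace them by a covering argument.

Section 2 describes the setting. Section 3 counts the oscillating weights, section 4 bounds the loss, and section 5 treats the two-layer network. Proofs are in the appendix.

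**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the all-ones vector, and $a_+=\max(a,0)$. For an index set $S$, $x_S$ is a subvector and $H_{SS}$ a principal submatrix. The empty matrix counts as positive definite. $A^\dagger$ is the pseudoinverse of $A$. "Almost every" (a.e.) refers to Lebesgue measure. Constants $C$ may change from line to line, and never depend on $\eta$ or on the tolerance $\varepsilon$ defined below.

## 2 Blended Descent on Quadratic Losses

Let
$$f(w)=\tfrac12w^\top Hw-b^\top w$$
with $H$ symmetric. Let $L=\|H\|$, and let $\mu$ be the smallest eigenvalue of $H$. We fix $\lambda>0$, take $\rho=\lambda\eta$, and put
$$A:=H-\lambda I,\qquad k:=\#\{\text{eigenvalues of }H\text{ greater than }\lambda\},$$
counted with multiplicity. A subspace on which $A$ is positive definite has dimension at most $k$. Ties in the projection may be broken arbitrarily.

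### 2.1 Quantization Sets

We consider two kinds of sets.

- **Fixed grid.** Here $\mathcal Q=\Lambda^M$, where $\Lambda$ consists of finitely many levels (at least two) with spacing $\Delta$ and range $D=\max\Lambda-\min\Lambda$. The midpoints of adjacent levels are the *thresholds*.
- **Trainable scale**, as in [1]. Here $\mathcal Q=\{\delta q:\delta\ge0\}$, where $q$ ranges over $\{\pm1\}^M$ (binarization) or $\{0,\pm1,\dots,\pm K\}^M$. Layer-wise products of such sets are allowed. For binarization the only threshold is $0$.

In both cases there are a finite set of *codes* $c$, numbers $\beta_c$ and nonexpansive affine maps $P_c$ such that
$$\mathrm{proj}_{\mathcal Q}(x)=\{P_c(x):\ c\text{ maximizes }\langle x,c\rangle-\beta_c\}.\tag{2}$$
For a grid, $c\in\mathcal Q$, $\beta_c=\|c\|^2/2$ and $P_c(x)=c$. With a trainable scale, $c=q/\|q\|$ for $q\ne0$, $\beta_c=0$ and $P_c(x)=\langle x,c\rangle c$, applied layer by layer. We write $c^t$ for the code used at step $t$, and $S(x)$ for the set of $i$ such that $x_i$ is a threshold.

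### 2.2 Inexact Gradients and Equilibria

**Definition 1.** Let $0<\varepsilon\le1$. A sequence generated by (1) is an *$\varepsilon$-run* if $\eta\le\varepsilon$, $\rho\le1/2$, and the accumulated gradient error
$$e^t:=\eta\sum_{j<t}(1-\rho)^{t-1-j}\big(\nabla f(w^j)-g^j\big)$$
satisfies $\|e^t\|\le\varepsilon$ for all $t$.

Exact gradients give $e^t=0$. The error bound also holds for any coarse gradient within $\lambda\varepsilon$ of $\nabla f$. For bounded, conditionally unbiased mini-batch errors, Azuma's inequality gives it for the first $e^{a/\eta}$ steps with probability at least $1-Ce^{-a/\eta}$, where $a=a(\varepsilon)>0$. Such a finite run extends to an $\varepsilon$-run by continuing with exact gradients.

**Definition 2.** A pair $(x^*,\bar w)$ is an *equilibrium* if
$$\bar w\in\mathrm{conv}\,\mathrm{proj}_{\mathcal Q}(x^*)\quad\text{and}\quad\lambda x^*+A\bar w=b.$$

The vector $\bar w$ plays the role of the time average of the quantized weights, and need not lie in $\mathcal Q$.

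## 3 The Oscillating Weights

### 3.1 During Training

Our first result says that the code moves only in directions whose curvature exceeds $\lambda$, over a typical window that is short compared with $1/\eta$.

**Theorem 1.** *Let $\mathcal Q$ be of either kind, let $b$ be arbitrary, and let $R,T>0$. There is a constant $C$ with the following property. Fix $\varepsilon$, $\eta$ and integers $t,n\ge0$ with $(t+n)\eta\le T$. For all $\|x^0\|\le R$ outside a set of measure at most $C\sqrt{\varepsilon+n\eta}$, every $\varepsilon$-run from $x^0$ with learning rate $\eta$ satisfies:*

1. *$A$ is positive definite on $\mathrm{span}\{c^j-c^t:t\le j\le t+n\}$, so this span has dimension at most $k$.*
2. *For a fixed grid or for binarization, the set $S$ of coordinates in which $c^t,\dots,c^{t+n}$ do not all agree satisfies $H_{SS}\succ\lambda I$, so $|S|\le k$.*

### 3.2 In the Long Run

On a fixed grid the restriction persists for all time. This is our main result.

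**Theorem 2.** *Let $\mathcal Q$ be a fixed grid. For a.e. $b$, and then for a.e. $x^0$, there is $\varepsilon_0>0$ with the following property. For every $\varepsilon_0$-run from $x^0$ there is an equilibrium $(x^*,\bar w)$ such that*
$$w^t\in\mathrm{proj}_{\mathcal Q}(x^*)\ \text{ for all }t\ge\frac1{\varepsilon_0\eta},\qquad H_{SS}\succ\lambda I\ \text{ for }S=S(x^*).\tag{3}$$
*From that step on, the weights outside $S$ are constant, and each weight in $S$ switches infinitely often between two adjacent levels. In particular, at most $k$ weights oscillate.*

### 3.3 Sharpness

No further restriction on $S$ holds.

**Proposition 1.** *Let $\mathcal Q$ be a fixed grid and let $H_{SS}\succ\lambda I$. For every $b$ in a nonempty open set, there are $\varepsilon>0$ and a nonempty open set of initializations from which, in every $\varepsilon$-run, exactly the weights in $S$ change infinitely often.*

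A nonempty set with $H_{SS}\succ\lambda I$ exists if and only if some $H_{ii}$ exceeds $\lambda$. Theorem 2 and Proposition 1 therefore give the following.

**Corollary 1.** *Consider (1) on a fixed grid with exact gradients. The sequence $w^t$ is eventually constant for a.e. $b$, a.e. $x^0$ and all sufficiently small $\eta$ if and only if $\lambda\ge\max_iH_{ii}$.*

For $H\succeq0$, this threshold can be as small as $L/M$.

**Remark 1.** Exceptional data exist. Take $\Lambda=\{\pm1\}$, $H=\mathbf 1\mathbf 1^\top$, $b=0$ and $1\le\lambda<M$, and start at a multiple of $\mathbf 1$. If ties are broken alike in all coordinates, all $M$ weights flip together forever.

**Remark 2.** The count can fail for losses far from quadratic. Take $\mathcal Q=\{\pm1\}^2$ and
$$f(w)=\tfrac{\lambda+3}2w_1^2+\tfrac{\lambda-1}2w_2^2+w_2(4w_1-2w_1^3).$$
Since $\partial_2^2f<\lambda$, the Hessian has at most one eigenvalue above $\lambda$ at every point. Yet for small $\eta$ both weights oscillate from every initialization; see Appendix B.

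## 4 The Loss of the Quantized Iterates

At an equilibrium, the loss can be written as
$$f(v)=\text{const}+\frac\lambda2\|v-x^*\|^2+\frac12(v-\bar w)^\top A(v-\bar w),\tag{4}$$
because both sides have gradient $Hv-b$. Every point of $\mathrm{proj}_{\mathcal Q}(x^*)$ minimizes the middle term over all of $\mathcal Q$. This turns (3) into a global statement.

Let $L_k$ be the largest eigenvalue of any principal submatrix of $H$ of order at most $k$, with $L_0=0$. If $H\succeq0$, then $L_k\le k\max_iH_{ii}$.

**Theorem 3.** *In Theorem 2, suppose that $H\succeq0$. Then for all $t\ge1/(\varepsilon_0\eta)$,*
$$f(w^t)-\min_{\mathcal Q}f\le\frac k2(L_k-\lambda)_+\Delta^2+\frac M2(\lambda-\mu)_+\Delta D.\tag{5}$$

The first term is the cost of oscillation, and it decreases with $\lambda$. The second is the cost of freezing weights at wrong levels, and it increases with $\lambda$. Neither constant can be lowered. Indeed, take $M=1$, $\Lambda=\{\pm1\}$, $x^0<0$ and $0<b<|H-\lambda|$. With exact gradients, $w^t=-1$ infinitely often. Its gap is $2b$, which tends to the right side of (5) as $b\uparrow|H-\lambda|$.

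At $\lambda=\mu$ the second term disappears. In this case we can also allow trainable scales and every initialization.

**Theorem 4.** *Let $\mathcal Q$ be of either kind and let $\lambda=\mu>0$, so that $k=\mathrm{rank}(H-\mu I)$. For a.e. $b$ there are an equilibrium $(x^*,\bar w)$ and constants $C,\varepsilon_0>0$ such that every $\varepsilon$-run with $\varepsilon\le\varepsilon_0$, from any $x^0$, satisfies:*

1. *$\limsup_t\|x^t-x^*\|\le C\sqrt\varepsilon$, and for all large $t$ the code $c^t$ is a maximizer in (2) at $x^*$.*
2. *The differences of these maximizers span a space of dimension at most $k$. For a fixed grid or for binarization, $H_{SS}\succ\lambda I$ for $S=S(x^*)$.*
3. *The loss obeys*
$$\limsup_tf(w^t)\le\min_{\mathcal Q}f+\frac12\max_{w,w'\in\mathrm{proj}_{\mathcal Q}(x^*)}(w-w')^\top A(w-w')+C\sqrt\varepsilon .$$

For binarization with a single scale, two projections of $x^*$ differ only on $S(x^*)$, by at most $2\delta^*$ per coordinate, where $\delta^*=\|x^*\|_1/M$. The middle term is then at most $2k(L_k-\mu)_+(\delta^*)^2$.

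## 5 A Two-Layer Network with Binarized Activation

In the model of [1, section 5], the network outputs $v^\top\sigma(Zw)$. Here $\sigma$ is the indicator of $(0,\infty)$, the input $Z$ has $m\ge2$ rows and i.i.d. standard Gaussian entries, and the labels come from a teacher $(v^*,w^*)$. We fix a nonzero first layer at angle $\theta$ to $w^*$, and train $v$ on a grid $\mathcal Q=\Lambda^m$. By [1, Lemma 1], the population squared loss is
$$f(v)=f(\hat v)+\tfrac12(v-\hat v)^\top H(v-\hat v),\qquad H=\tfrac14(I+\mathbf 1\mathbf 1^\top),$$
where
$$\hat v=(I+\mathbf 1\mathbf 1^\top)^{-1}\big((1-2\theta/\pi)I+\mathbf 1\mathbf 1^\top\big)v^*.$$
The map $v^*\mapsto\hat v$ is invertible unless $\theta=\pi/2$, and is the identity when $\theta=0$. We have $\mu=1/4$, $H_{ii}=1/2$ and $L=(m+1)/4$. We write $v^t$ for the quantized iterates of (1).

**Theorem 5.** *Let $\lambda=1/4$. For a.e. $\hat v$ there is $\varepsilon_0>0$ such that in every $\varepsilon_0$-run, from any initialization, $v^t$ eventually takes at most two values, which differ in one weight. The steps at which $v^t$ is a global minimizer of $f$ over $\mathcal Q$ have lower density at least $1/2$. Moreover, $f(v^t)\le\min_{\mathcal Q}f+\Delta^2/8$ for all large $t$.*

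Neither strong blending nor the absence of blending achieves this.

**Proposition 2.** *Let $\hat v\in\mathrm{conv}\,\mathcal Q$, let $\hat v+r$ be a nearest grid point, and use exact gradients.*

1. *If $0<\rho\le1$, $\rho/\eta>L$ and $x^0=\hat v$, then $v^t=v^0$ for all $t$.*
2. *If $\rho=0$, then for every $\eta>0$ and every $x^0$,*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}f(v^t)\ge f(\hat v)+\frac18\sum_i|r_i|(\Delta-|r_i|).$$

**Corollary 2.** *If $\hat v$ is uniformly distributed on $\mathrm{conv}\,\mathcal Q$, the expected long-run excess of the loss over $f(\hat v)$ is as follows.*

| Method | Expected excess loss |
|---|---|
| Global minimum over $\mathcal Q$ | $\big(m/96+O(\sqrt m)\big)\Delta^2$ |
| Blending with $\lambda=1/4$, in the limit $\eta\to0$ | $\big(m/96+O(\sqrt m)\big)\Delta^2$ |
| Blending with $\lambda>L$, or PGD with $\eta<1/L$, started at $\hat v$ | $m\Delta^2/48$ |
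| BC with any learning rate and initialization | at least $m\Delta^2/48$ |

## 6 Concluding Remarks

For a quadratic loss, the ratio $\rho/\eta$ acts as a cutoff in the spectrum of the Hessian. Each eigenvalue above it can keep at most one weight oscillating, and all other weights freeze. When the spectrum consists of a narrow bulk and a few outliers, placing the cutoff at the top of the bulk gives a nearly optimal quantization, although the loss does not decrease monotonically.

The results have three limitations. They require gradients close to those of a quadratic, and Remark 2 shows that some such hypothesis is needed. The tolerance $\varepsilon_0$ depends on the data, and the constant in Theorem 1 may be exponential in $M$, so we claim no polynomial running time. Finally, with a trainable scale and $\lambda>\mu$, we have proved only the finite-time statement.

## Appendix

### A. Additional Preliminaries

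Consider the convex function
$$\varphi(x)=\max_{w\in\mathcal Q}\big(\langle x,w\rangle-\tfrac12\|w\|^2\big)=\tfrac12\|x\|^2-\tfrac12\mathrm{dist}(x,\mathcal Q)^2$$
and its conjugate $\varphi^*$. We use the following standard facts.

- $\partial\varphi(x)=\mathrm{conv}\,\mathrm{proj}_{\mathcal Q}(x)$. In particular, $\|w\|\le\|x\|+C$ for $w\in\partial\varphi(x)$.
- (Monotonicity.) $\langle x-\tilde x,w-\tilde w\rangle\ge0$ for $w\in\partial\varphi(x)$ and $\tilde w\in\partial\varphi(\tilde x)$.
- The statements $w\in\partial\varphi(x)$, $x\in\partial\varphi^*(w)$ and $\varphi^*(w)=\langle x,w\rangle-\varphi(x)$ are equivalent.

For $0\le\varepsilon\le1$, an *$\varepsilon$-path* is a locally Lipschitz curve $y$ on $[0,\infty)$, together with measurable functions $x$ and $w$, such that for a.e. $s$
$$y'=b-Aw-\lambda y,\qquad w(s)\in\partial\varphi(x(s)),\qquad\|x(s)-y(s)\|\le\varepsilon(1+\|y(s)\|).\tag{6}$$
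By Gronwall's inequality, $y$, $x$ and $w$ are bounded on $[0,T]$ in terms of $T$ and $\|y(0)\|$. On a grid $w$ is bounded, so $y$ is bounded on $[0,\infty)$, and $\limsup_s\|y(s)\|\le C$ independently of $y(0)$.

**Lemma 1.** *Let $h$ solve $e^{-\lambda h}=1-\rho$, so that $\eta\le h\le2\eta$. For small $\varepsilon$, every $\varepsilon$-run defines a $C\varepsilon$-path with $y(0)=x^0$, and with $x(s)=x^t$ and $w(s)=w^t$ on $[th,(t+1)h)$.*

*Proof.* The sequence $y^t=x^t-e^t$ satisfies $y^{t+1}=(1-\rho)y^t+\eta(b-Aw^t)$. Solving the differential equation in (6) with $w=w^t$ over time $h$ gives the same recursion. Hence $y(th)=y^t$, and $y(s)$ lies on the segment $[y^t,y^{t+1}]$ for $s\in[th,(t+1)h]$.

This segment has length at most $C\eta(1+\|y^t\|)$. For small $\eta$ it follows that $1+\|y^t\|\le2(1+\|y(s)\|)$. Therefore $\|x^t-y(s)\|\le\varepsilon+2C\eta(1+\|y(s)\|)$. ∎

Let $\Pi_0$ and $\Pi_-$ be the orthogonal projections onto the kernel and the negative spectral subspace of $A$. Put $d=\mathrm{rank}\,\Pi_-$ and $V(z)=z^\top A^\dagger z$. For two paths, the differences $z=y-\tilde y$ and $\omega=w-\tilde w$ satisfy $z'=-A\omega-\lambda z$. Consequently
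$$\Pi_0z(s)=e^{-\lambda s}\Pi_0z(0),\qquad\frac{d}{ds}V(z)=-2\lambda V(z)-2\langle z,\omega\rangle+2\langle\Pi_0z,\omega\rangle.\tag{7}$$

**Lemma 2.** *Suppose $u^\top Au\le0$ and $Au\ne0$. Then $d\ge1$, and there is a linear map $\ell:\mathbb R^M\to\mathbb R^{d-1}$ such that*
$$V(z)\ge-\|\ell z\|^2-C\big(|u^\top z|+\|\Pi_0z\|\big)\|z\|\quad\text{for all }z.$$

*Proof.* If $d=0$, then $A\succeq0$, and $u^\top Au\le0$ would force $Au=0$. So $d\ge1$.

Let $u_1=u-\Pi_0u\ne0$. Suppose that $V$ is negative definite on a $d$-dimensional subspace $N\subset u_1^\perp$. Projecting $N$ onto $\mathrm{range}(A)$ preserves these properties, so we may assume $N\subset\mathrm{range}(A)$. On $\mathrm{range}(A)$ the form $V$ is nondegenerate with exactly $d$ negative squares. It is therefore positive definite on the $V$-orthogonal complement of $N$ in $\mathrm{range}(A)$.

This complement contains $Au$, because $(Au)^\top A^\dagger z=u_1^\top z=0$ for $z\in N$. But $V(Au)=u^\top Au\le0$, a contradiction.

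Thus $V$ has at most $d-1$ negative squares on $u_1^\perp$, so $V\ge-\|\ell\,\cdot\|^2$ there for some linear $\ell$ with values in $\mathbb R^{d-1}$. Extend $\ell$ by $\ell u_1=0$. Replacing $z$ by its projection onto $u_1^\perp$ changes $V(z)$ by at most $C|u_1^\top z|\,\|z\|$. Finally, $|u_1^\top z|\le|u^\top z|+\|u\|\,\|\Pi_0z\|$. ∎

The next lemma is the central step. It says that the dynamics cannot concentrate on a hyperplane whose normal has curvature at most $\lambda$.

**Lemma 3.** *Let $u\ne0$ satisfy $u^\top Au\le0$, and let $R,T>0$. For $s\in[0,T]$, $\beta\in\mathbb R$ and $\varepsilon\in[0,1]$, let $B$ be the set of starting points $y(0)$ of $\varepsilon$-paths with $\|y(0)\|\le R$ and $|u^\top y(s)-\beta|\le\varepsilon$. Then $B$ has outer measure at most $C\sqrt\varepsilon$, with $C$ independent of $s$ and $\beta$.*

*Proof.* The set $B$ increases with $\varepsilon$, so it suffices to treat $\varepsilon>0$. If $Au=0$, then
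$$u^\top y(s)=e^{-\lambda s}u^\top y(0)+(1-e^{-\lambda s})\,u^\top b/\lambda,$$
and $B$ lies in a slab of width $C\varepsilon$.

Otherwise take $\ell$ from Lemma 2, and choose one admissible path for each point of $B$. Tile $\mathrm{range}(I-\Pi_-)$ by cubes of side $\varepsilon$, and tile $\mathbb R^{d-1}$ by cubes of side $\sqrt\varepsilon$. Classify the points of $B$ by the cube containing $(I-\Pi_-)y(0)$ and the cube containing $\ell y(s)$. The paths are uniformly bounded on $[0,T]$, so there are at most $C\varepsilon^{-(M-d)}\varepsilon^{-(d-1)/2}$ classes.

Consider two paths in the same class. Throughout $[0,s]$ we have $\|\Pi_0z\|\le C\varepsilon$, and monotonicity gives $\langle z,\omega\rangle\ge-C\varepsilon$. By (7),
$$V(z(s))\le e^{-2\lambda s}V(z(0))+C\varepsilon\le-\frac{e^{-2\lambda T}}{\|A\|}\|\Pi_-z(0)\|^2+C\varepsilon .$$
On the other hand, $\|\ell z(s)\|^2\le C\varepsilon$ and $|u^\top z(s)|\le2\varepsilon$, so Lemma 2 gives $V(z(s))\ge-C\varepsilon$. Hence $\|\Pi_-z(0)\|\le C\sqrt\varepsilon$.

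Each class therefore lies in the product of an $(M-d)$-dimensional cube of side $\varepsilon$ and a $d$-dimensional ball of radius $C\sqrt\varepsilon$. This product has measure at most $C\varepsilon^{M-d}\varepsilon^{d/2}$. Multiplying by the number of classes gives $C\sqrt\varepsilon$. ∎

In Lemmas 4–6, $\mathcal Q$ is a fixed grid. Then $\varphi^*$ is continuous and piecewise linear on $\mathrm{conv}\,\mathcal Q$. Define the energy
$$E(w)=\tfrac12w^\top Aw-b^\top w+\lambda\varphi^*(w).\tag{8}$$

**Lemma 4.** *Along a $0$-path, $E(w(s))$ is nonincreasing on a set of times of full measure.*

*Proof.* Let a subscript $\tau$ denote the average over $[s,s+\tau]$. Put $\omega(s)=w(s+\tau)-w(s)$ and
$$G_\tau=\tfrac12w_\tau^\top Aw_\tau-b^\top w_\tau+\lambda(\varphi^*\circ w)_\tau .$$
Averaging (6) gives $Aw_\tau-b=-\lambda y_\tau-(y(s+\tau)-y(s))/\tau$. Since $y(s+\tau)\in\partial\varphi^*(w(s+\tau))$, we have for a.e. $s$
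$$\begin{aligned}\tau G_\tau'(s)&=\langle Aw_\tau-b,\omega\rangle+\lambda\big[\varphi^*(w(s+\tau))-\varphi^*(w(s))\big]\\&\le-\frac1\tau\langle y(s+\tau)-y(s),\omega\rangle+\lambda\langle y(s+\tau)-y_\tau,\omega\rangle\\&\le C\tau\|\omega\|.\end{aligned}$$
The last step uses monotonicity and the Lipschitz continuity of $y$. Thus for $s_1<s_2$,
$$G_\tau(s_2)-G_\tau(s_1)\le C\int_{s_1}^{s_2}\|w(s+\tau)-w(s)\|\,ds .$$
The right side tends to $0$ with $\tau$, by continuity of translation in $L^1$. Also $G_\tau(s)\to E(w(s))$ at every Lebesgue point of $w$ and $\varphi^*\circ w$. ∎

**Lemma 5.** *For a.e. $b$ the following holds. There are finitely many equilibria, and at each of them $\bar w_i\notin\Lambda$ for $i\in S(x^*)$. Along every $0$-path, $y(s)\to x^*$ for some equilibrium, and $y_i(s)=x_i^*$ for all $i\in S(x^*)$ and all large $s$.*

*Proof.* A *face* $F$ consists of a set $S$, thresholds $\vartheta_i$ for $i\in S$, and levels $q_i$ for $i\notin S$. Let $X_F$ be the set of $x$ such that $x_S=\vartheta$ and $q_i$ is the unique level nearest to $x_i$ for each $i\notin S$. These finitely many sets partition $\mathbb R^M$. On $X_F$, the subdifferential $\partial\varphi$ equals
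$$K_F=\{w:\ |w_i-\vartheta_i|\le\Delta/2\text{ for }i\in S,\ \ w_{S^c}=q\}.$$
Consider the linear system
$$(Aw)_S=b_S-\lambda\vartheta,\qquad w_{S^c}=q.\tag{9}$$
When $A_{SS}$ is invertible, call its solution $w_F(b)$. In that case fix $x_F\in X_F$ and set
$$E_F(b)=\tfrac12w_F^\top Aw_F-b^\top w_F+\lambda\big(\langle x_F,w_F\rangle-\varphi(x_F)\big).$$
This equals $E(w_F)$ whenever $w_F\in K_F$. We claim that a.e. $b$ has the following properties for all faces.

(a) If $A_{SS}$ is singular, then (9) has no solution.

(b) For $i\in S$, $(w_F)_i$ is not a level. For $i\notin S$, $(b-Aw_F)_i/\lambda$ is not a threshold.

(c) If $E_F(b)=E_{F'}(b)$, then $w_F(b)=w_{F'}(b)$.

Property (a) fails only when $b_S$ lies in a proper affine subspace. Property (b) fails only on finitely many hyperplanes, because $w_F$ depends on $b_S$ alone and $b_S\mapsto(w_F)_S$ is an affine bijection. For (c), note that $E_F$ is a polynomial in $b$, and that (9) gives $\nabla_bE_F=-w_F(b)$. So either $E_F-E_{F'}$ vanishes only on a null set, or $w_F\equiv w_{F'}$.

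Fix such a $b$. An equilibrium with $x^*\in X_F$ solves (9), so $\bar w=w_F$. This proves the first assertion.

Now take a $0$-path. The derivative of a Lipschitz function vanishes a.e. on each of its level sets. Hence $y_S'(s)=0$ for a.e. $s$ with $y(s)\in X_F$. At such times $w(s)$ solves (9), so $w(s)=w_F\in K_F$ and $E(w(s))=E_F(b)$.

Up to null sets, the energy thus takes finitely many values. By Lemma 4 it is eventually constant, and by (c) $w(s)$ equals a fixed $\bar w$ for a.e. large $s$. By (b), $\bar w$ determines the face, since $S$ is the set of its coordinates that are not levels. So $y(s)$ lies in a single $X_F$ for a.e. large $s$, and by continuity $y_S(s)=\vartheta$ for all large $s$.

By (6), $y(s)\to x^*:=(b-A\bar w)/\lambda$. This point lies in the closure of $X_F$, and by (b) in $X_F$ itself. Hence $(x^*,\bar w)$ is an equilibrium with $S(x^*)=S$. ∎

**Lemma 6.** *Let $(x^*,\bar w)$ be an equilibrium with $A_{SS}\succ0$, where $S=S(x^*)$.*

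1. *There are $\gamma,\varepsilon_1>0$ such that every $\varepsilon_1$-path with $\|y(s_0)-x^*\|\le\gamma$ has $w(s)\in\partial\varphi(x^*)$ for a.e. $s\ge s_0$.*
2. *If an $\varepsilon$-path has $w(s)\in\partial\varphi(x^*)$ for a.e. large $s$, then all limit points of $\frac1s\int_0^sw$ as $s\to\infty$ lie within $C\sqrt\varepsilon$ of $\bar w$.*

*Proof.* Put $z=y-x^*$ and $\omega=w-\bar w$, so that $z'=-A\omega-\lambda z$. Consider the positive definite form
$$U(z)=z_S^\top A_{SS}^{-1}z_S+\|z_{S^c}-A_{S^cS}A_{SS}^{-1}z_S\|^2.$$
When $w\in\partial\varphi(x^*)$, the vector $\omega$ is supported on $S$. Along an $\varepsilon$-path, monotonicity then gives
$$U'=-2\lambda U-2\langle z,\omega\rangle\le-2\lambda U+C\varepsilon(1+\|y\|).\tag{10}$$

For part 1, choose $\gamma_1$ such that $\partial\varphi(x)\subset\partial\varphi(x^*)$ whenever $\|x-x^*\|\le2\gamma_1$. For small $\varepsilon_1$, we have $w\in\partial\varphi(x^*)$ as long as $\|z\|\le\gamma_1$. During that time, (10) gives $U\le\max\{U(z(s_0)),C\varepsilon_1\}$. If $\gamma$ and $\varepsilon_1$ are small, $\|z\|$ therefore never reaches $\gamma_1$.

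For part 2, (10) gives $\limsup_s\|z(s)\|\le C\sqrt\varepsilon$. Averaging the identity $A_{SS}\omega_S=-\lambda z_S-z_S'$ over time proves the claim. ∎

### B. Proofs

**Proof of Theorem 1.** By enlarging $C$, we may assume that $\varepsilon':=\varepsilon+n\eta$ is small. Let $y$ be the path from Lemma 1, and let $s=th\le2T$. Then $\|x^j-y(s)\|\le C\varepsilon'$ for $t\le j\le t+n$.

Let $J$ be a set of codes such that $A$ is not positive definite on the span of their differences. Fix $u=\sum_{c\in J}a_cc\ne0$ with $\sum_ca_c=0$ and $u^\top Au\le0$.

Suppose that $\{c^t,\dots,c^{t+n}\}=J$. Each $c\in J$ is a maximizer in (2) at some $x^j$. Hence the numbers $\langle y(s),c\rangle-\beta_c$, for $c\in J$, differ from one another by at most $C\varepsilon'$. It follows that
$$\Big|u^\top y(s)-\sum_{c\in J}a_c\beta_c\Big|\le C\varepsilon'.$$
By Lemma 3, this confines $x^0$ to a set of measure at most $C\sqrt{\varepsilon'}$. There are finitely many sets $J$, which proves part 1.

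For part 2, each $y_i(s)$ with $i\in S$ lies within $C\varepsilon'$ of a threshold $\vartheta_i$. If $A_{SS}$ is not positive definite, fix $u\ne0$ supported on $S$ with $u^\top Au\le0$. Apply Lemma 3 with $\beta=\sum_{i\in S}u_i\vartheta_i$, and sum over the finitely many pairs $(S,\vartheta)$. ∎

**Proof of Theorem 2.** Fix $b$ as in Lemma 5. Let $N$ be the set of starting points of $0$-paths for which $y_S(n)=\vartheta$ for some integer $n\ge0$, some vector of thresholds $\vartheta$, and some $S$ with $A_{SS}\not\succ0$. By Lemma 3 with $\varepsilon=0$, the set $N$ is a countable union of null sets. Fix $x^0\notin N$. By Lemma 5, every $0$-path from $x^0$ converges to an equilibrium with $A_{SS}\succ0$ for $S=S(x^*)$.

Suppose that no $\varepsilon_0$ gives (3). Then there are $\varepsilon_j\to0$ and $\varepsilon_j$-runs from $x^0$ for which (3), with $\varepsilon_0=\varepsilon_j$, fails at every equilibrium. Let $(y_j,x_j,w_j)$ be their paths.

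The $y_j$ are uniformly bounded and uniformly Lipschitz, and the $w_j$ are uniformly bounded. Along a subsequence, $y_j$ and $x_j$ converge locally uniformly to a curve $y$, and $w_j$ converges to some $w$ weakly in $L^2$ on bounded intervals. The integrated form of the differential equation in (6) passes to the limit. So does the inequality
$$\int_{s_1}^{s_2}\big[\varphi(p)-\varphi(x_j)-\langle w_j,p-x_j\rangle\big]\,ds\ge0$$
for all $s_1<s_2$ and every rational vector $p$. Hence $w(s)\in\partial\varphi(y(s))$ for a.e. $s$, and $y$ is a $0$-path from $x^0$.

Let $x^*$ be its limit. Take $\gamma$ and $\varepsilon_1$ from Lemma 6, and choose $s_0$ with $\|y(s_0)-x^*\|\le\gamma/2$. For large $j$, Lemma 6.1 shows that the $j$-th run satisfies
$$w^t\in\mathcal Q\cap\partial\varphi(x^*)=\mathrm{proj}_{\mathcal Q}(x^*)\quad\text{whenever }th\ge s_0.$$
Since $h\ge\eta$, this includes all $t\ge1/(\varepsilon_j\eta)$ once $1/\varepsilon_j\ge s_0$. This contradiction proves (3).

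Finally, there are finitely many equilibria, and $\bar w_i\notin\Lambda$ for $i\in S$ at each of them. After decreasing $\varepsilon_0$, Lemma 6.2 shows that the averages of $w_i^t$ do not converge to a level. So each weight in $S$ changes infinitely often. ∎

**Proof of Proposition 1.** Take a face $F$ with index set $S$. For $x^*\in X_F$ and $\bar w$ in the relative interior of $K_F$, set $b=\lambda x^*+A\bar w$. The affine map $(\bar w_S,x^*_{S^c})\mapsto b$ is block triangular with invertible diagonal blocks $A_{SS}$ and $\lambda I$. These vectors $b$ therefore form a nonempty open set.

For $\|x^0-x^*\|<\gamma$ and small $\varepsilon$, Lemma 6.1 shows that the weights outside $S$ never change. Lemma 6.2 shows that those in $S$ change infinitely often. ∎

**Proof of Remark 2.** Define
$$K=\begin{pmatrix}3&-2\\2&-1\end{pmatrix},\qquad B=\begin{pmatrix}3&-2\\-2&3\end{pmatrix}\succ0,\qquad\text{so that }BK=\begin{pmatrix}5&-4\\0&1\end{pmatrix}.$$
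On $\{\pm1\}^2$ we have $\nabla f(w)-\lambda w=Kw$. With exact gradients, (1) reads $x^{t+1}=(1-\rho)x^t-\eta Kw^t$.

If $w$ is a projection of $x$, then $x^\top BKw\ge\|x\|_1\ge0$. So $U_t=(x^t)^\top Bx^t$ satisfies $U_{t+1}\le(1-\rho)^2U_t+C\eta^2$, which gives $\limsup_t\|x^t\|\le C\sqrt\eta$. Average the recursion over time. Since $K$ is invertible, all limit points of the averages of $w^t$ have norm at most $C\sqrt\eta$. For small $\eta$, neither weight can be eventually constant. ∎

**Proof of Theorem 3.** Let $w\in\mathrm{proj}_{\mathcal Q}(x^*)$ and $v\in\mathcal Q$, and put $\nu=(\lambda-\mu)_+\le\lambda$. We have $A\succeq-\nu I$ and $\|w-x^*\|\le\|v-x^*\|$. So (4) gives
$$f(w)-f(v)\le\tfrac12(w-\bar w)^\top A(w-\bar w)+\frac\nu2\sum_iT_i,$$
where $T_i=(w_i-x_i^*)^2-(v_i-x_i^*)^2+(v_i-\bar w_i)^2$.

The vector $w-\bar w$ is supported on $S$ and has entries of size at most $\Delta$. Since $|S|\le k$, the first term is at most $\frac k2(L_k-\lambda)_+\Delta^2$. It remains to show that $T_i\le\Delta D$.

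If $i\notin S$, then $\bar w_i=w_i$ and $T_i=2(v_i-w_i)(x_i^*-w_i)$. When this is positive, there is a level on the same side of $w_i$ as $x_i^*$. Then $|x_i^*-w_i|\le\Delta/2$, and $T_i\le\Delta D$.

If $i\in S$, put $a=|v_i-x_i^*|\le D-\Delta/2$. Then
$$T_i\le\Delta^2/4-a^2+(a+\Delta/2)^2=\Delta(a+\Delta/2)\le\Delta D.\qquad∎$$

**Proof of Theorem 4.** Here $A\succeq0$. Since $\varphi\le\|\cdot\|^2/2$, we have $\varphi^*\ge\|\cdot\|^2/2$. The function (8) is therefore proper, closed, convex and coercive, for either kind of $\mathcal Q$. A minimizer $\bar w$ satisfies $x^*:=(b-A\bar w)/\lambda\in\partial\varphi^*(\bar w)$, so $(x^*,\bar w)$ is an equilibrium.

1. Compare the path of the run with the constant path $(x^*,\bar w)$. We have $\|\omega\|\le C(1+\|z\|)$, and monotonicity gives $\langle z,\omega\rangle\ge-C\varepsilon(1+\|z\|)^2$. The form $U=V(z)+\|\Pi_0z\|^2$ is positive definite, and (7) yields
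$$U'\le-2\lambda U+C\big(\varepsilon+e^{-\lambda s}\|\Pi_0z(0)\|\big)(1+U),$$
with $C$ independent of $x^0$. For small $\varepsilon$ this gives $\limsup_sU\le C\varepsilon$, hence $\limsup_t\|x^t-x^*\|\le C\sqrt\varepsilon$. There are finitely many codes, so near $x^*$ every maximizer in (2) is also a maximizer at $x^*$.

2. For each set $J$ of codes such that $A$ is not positive definite on the span of their differences, fix $u=\sum_{c\in J}a_cc$ as in the proof of Theorem 1. Since $A\succeq0$, we have $Au=0$. If $J$ is the set of maximizers at $x^*$, then
$$u^\top b=\lambda u^\top x^*=\lambda\sum_{c\in J}a_c\beta_c .$$
Similarly, for each $S$ with $A_{SS}$ singular, fix a nonzero $u\in\ker A$ supported on $S$. If $S=S(x^*)$, then $u^\top b=\lambda\sum_{i\in S}u_i\vartheta_i$ for some thresholds $\vartheta_i$. Excluding these finitely many hyperplanes of $b$ proves part 2.

3. Let $w\in\mathrm{proj}_{\mathcal Q}(x^*)$. By (4) and $A\succeq0$,
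$$f(w)-\min_{\mathcal Q}f\le\tfrac12(w-\bar w)^\top A(w-\bar w).$$
The right side is convex in $\bar w\in\mathrm{conv}\,\mathrm{proj}_{\mathcal Q}(x^*)$, so it is at most the middle term in part 3. For large $t$, part 1 shows that $w^t=P_{c^t}(x^t)$ lies within $C\sqrt\varepsilon$ of $P_{c^t}(x^*)\in\mathrm{proj}_{\mathcal Q}(x^*)$. Since $f$ is locally Lipschitz, the bound follows. ∎

**Proof of Theorem 5.** Here $A=\mathbf 1\mathbf 1^\top/4$, $k=1$ and $b=H\hat v$. For a.e. $\hat v$, Theorem 4 gives an equilibrium $(x^*,\bar v)$ with $|S(x^*)|\le1$ and $v^t\in\mathrm{proj}_{\mathcal Q}(x^*)$ for all large $t$. Identity (4) becomes
$$f(v)=\text{const}+\tfrac18\|v-x^*\|^2+\tfrac18\big(\mathbf 1^\top(v-\bar v)\big)^2 .$$

Let $v^\circ$ be a point of $\mathrm{proj}_{\mathcal Q}(x^*)$ nearest to $\bar v$. It minimizes the first square over $\mathcal Q$. Moreover $|\mathbf 1^\top(v^\circ-\bar v)|\le\Delta/2$, while $\mathbf 1^\top(v-v^\circ)\in\Delta\mathbb Z$ for all $v\in\mathcal Q$. So $v^\circ$ also minimizes the second square, and is a global minimizer.

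If $x^*$ has a second projection $v'$, then $|\mathbf 1^\top(v'-\bar v)|\le\Delta$, so $f(v')\le f(v^\circ)+\Delta^2/8$. If $\bar v$ is the midpoint of $v^\circ$ and $v'$, both are global minimizers. Otherwise $\bar v$ is strictly closer to $v^\circ$, and for small $\varepsilon_0$ Lemma 6.2 shows that $v^\circ$ has lower frequency greater than $1/2$. ∎

**Proof of Proposition 2.**

1. Since $\|v^0-\hat v\|_\infty\le\Delta/2$ and the rows of $H$ are nonnegative with sum $L$, we have $\|\nabla f(v^0)\|_\infty\le L\Delta/2<\lambda\Delta/2$. So $p=v^0-\nabla f(v^0)/\lambda$ lies in the interior of the convex set of points that project to $v^0$. If $v^t=v^0$, then $x^{t+1}=(1-\rho)x^t+\rho p$ also lies in this interior. The claim follows by induction.

2. Let $U_t=(x^t-\hat v)^\top H^{-1}(x^t-\hat v)$. Then
$$U_{t+1}\le U_t-2\eta\langle x^t-\hat v,v^t-\hat v\rangle+C\eta^2 .$$
The product $(x_i^t-\hat v_i)(v_i^t-\hat v_i)$ is nonnegative when $x_i^t\notin\mathrm{conv}\,\Lambda$, and is at least $-D^2$ otherwise. Thus $U_t=O(t)$ and $x^t/t\to0$. Since $x^T-x^0=-\eta H\sum_{t<T}(v^t-\hat v)$, the averages of $v^t$ converge to $\hat v$.

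Let $a$ and $a+\Delta$ be adjacent levels enclosing $\hat v_i$. Averaging the inequality $(v_i^t-a)(v_i^t-a-\Delta)\ge0$ gives
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}(v_i^t-\hat v_i)^2\ge(\hat v_i-a)(a+\Delta-\hat v_i)=|r_i|(\Delta-|r_i|).$$
The claim follows from $H\succeq I/4$. ∎

**Proof of Corollary 2.** The $r_i$ are independent and uniform on $[-\Delta/2,\Delta/2]$. Put $\Sigma=\mathbf 1^\top r$. The nearest grid point has excess loss $(\|r\|^2+\Sigma^2)/8$, whose mean is $m\Delta^2/48$. Also $\mathbb E\,|r_i|(\Delta-|r_i|)=\Delta^2/6$. Together with Proposition 2, this gives the last two rows.

Every grid point has excess loss at least $\|r\|^2/8$, whose mean is $m\Delta^2/96$. For an upper bound, note that at least $2|\Sigma|/\Delta$ of the $r_i$ have the sign of $\Sigma$. Move $\lfloor|\Sigma|/\Delta\rfloor$ of these weights to the adjacent level on the other side of $\hat v_i$. The resulting grid point has excess loss at most $(\|r\|^2+\Delta|\Sigma|+\Delta^2)/8$, and $\mathbb E|\Sigma|\le\Delta\sqrt{m/12}$. This proves the first row, and the second follows from Theorem 5. ∎
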